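# Overlap Cost Makes Near-Optimal Task Allocation Local

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the steady-state allocation of equal-sized independent tasks on a network whose computers lose processing power, linearly, when they communicate. Hong and Prasanna formulated this problem and left its distributed solution open. We ask how the overlap cost affects the time needed to adapt to a change, and show that it removes the dependence on system size. Suppose that every nonroot node has relative overlap cost at least θ > 0 and every node has at most Δ links. We give a deterministic synchronous algorithm that, within O(log Δ · log(2/ε)/(εθ)) rounds of the last change, finds link rates sustaining a 1 − ε fraction of the optimal throughput. Each message holds a constant number of reals, and the bound is independent of all capacities. When the root does not relay control messages, Ω(1/(εθ)) rounds are necessary for small ε and θ, already for Δ = 3. For large Δ and constant accuracy, the product (log Δ)/θ is also necessary, up to a factor log(log Δ/θ). The exact problem is shown to be equivalent to maximum flow with losses.

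**Index Terms**—Task allocation, heterogeneous computing, generalized flow, local algorithm, lower bound.

## 1 INTRODUCTION

Volunteer computing projects and Monte Carlo studies spread large numbers of independent tasks over networks of unequal computers. The tasks start at a root node, and every other node computes some of what it receives and forwards the rest. Since the resources are shared, their speeds change during the computation, and the allocation has to follow.

Hong and Prasanna [8] reduced throughput maximization in this setting to maximum flow and gave an adaptive Push-Relabel algorithm. Their algorithm has one nonlocal step: changes are reported to the root. It also assumes that communication is free for the processor, whereas measurements show a nearly linear loss of computing speed [11]. The last section of [8] formulates the problem with this *overlap cost* and leaves its distributed solution open.

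In this paper, we ask what the overlap cost does to adaptivity. How far must news of a change travel before the system is close to optimal again? Without the cost, the answer can be the whole length of the network. We show that any positive cost bounds this distance, and we determine the bound up to logarithmic factors.

Let θ > 0 be a lower bound on the processor time needed to forward a task, relative to the time needed to receive and compute it. Let Δ bound the number of links at a node. We prove the following.

1. The exact problem is equivalent to maximum flow with losses. It can therefore be solved in strongly polynomial time (Theorem 2).
2. A decentralized algorithm regains a 1 − ε fraction of the optimal throughput within O(log Δ · log(2/ε)/(εθ)) rounds of the last change. It uses no identifiers, no knowledge of the system size, and no notification of the root (Theorem 3).
3. If the root does not relay control messages, then Ω(1/(εθ)) rounds are necessary for Δ = 3, θ ≤ 1/2, and ε ≤ 1/40 (Theorem 4). For bounded degree, the algorithm is thus optimal up to a factor O(log(1/ε)).
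4. Under the same restriction on the root, Ω(log Δ/(θ log(log Δ/θ))) rounds are necessary for ε = 1/10, θ ≤ 1/16, and Δ ≥ θ⁻¹⁵ (Theorem 5).

These results concern steady-state rates, synchronous rounds, and exact real arithmetic. As in [8], the algorithm outputs a *relaxed* table of rates, which may permit a node to send more than it receives. The lower bounds cover such outputs too.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 gives the lossy flow representation. The algorithm is in Section 5 and the lower bounds are in Section 6. Section 7 discusses the remaining gaps.

## 2 RELATED WORK

Kreaseck et al. measured the interference of communication with computation and used it for scheduling [11], [12]. Our formulation is that of [8, Section 8]. We also borrow node splitting and the idea of relaxing conservation from [8]. Generalized maximum flow, which includes flow with losses, is solvable in strongly polynomial time by the algorithms of Végh [19] and of Olver and Végh [17].

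Distributed flow algorithms usually have round bounds that grow with the network. This is true of the local-control method of Awerbuch and Leighton [1]. It is also true of the algorithm of Haeupler, Hershkowitz, and Saranurak [7] for flows on paths of length h, which takes h¹⁷ε⁻⁹ polylog|V| rounds, and of the mixed packing-covering solver of [4]. Penalizing long paths to obtain locality appears in [20].

Size-independent bounds are known for sparse packing programs. Li, Ouyang, and Wang [16] obtain O(ε⁻² log Δ) rounds for fractional matching. Cohen and Roghani [6] obtain O(ε⁻¹ log Δ) rounds in bipartite graphs, which is the closest result to Theorem 3. Our problem has coefficients of both signs, routes of unbounded length, and arbitrary capacities. Our study differs in achieving a size-independent and capacity-independent bound for this multihop problem, linear in 1/θ and nearly linear in 1/ε.

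The iteration uses the coupled entropy and quadratic regularization introduced by Sherman [18] and developed in [9], [10], with extrapolation in the manner of Chambolle and Pock [5]. Turning a local algorithm into an adaptive one by recomputation is standard [15].

Lower bounds of order 1/ε appear in [2], [3], and Theorem 4 extends the usual path argument. Kuhn, Moscibroda, and Wattenhofer [13] proved an Ω(log Δ/log log Δ) bound for matching by hiding useful edges among edges to small sets of high degree. Theorem 5 uses their idea, and arranges Θ(1/θ) such obstacles so that they must be resolved in sequence while their degrees only add. Its covering construction is in the spirit of Leighton [14].

## 3 SYSTEM MODEL

The system is a directed graph $G(V,E)$ with a set $S$ of roots, which hold the tasks. No link enters a root. In [8], $|S|=1$. Link $(u,v)$ has bandwidth $c_{uv}$. Node $u$ has processing power $w_u$, interface limits $c_u^{in}$ and $c_u^{out}$, and impact factors $\alpha_u$ for receiving and $\beta_u$ for sending. All parameters are nonnegative.

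For link rates $f$, let $\mathrm{in}_f(u)$ and $\mathrm{out}_f(u)$ be the total rates into and out of $u$. We omit the constant contribution of the roots' own processors.

**Overlap Problem.**

*Maximize:* $\mathrm{val}(f)=\sum_{s\in S}\mathrm{out}_f(s)$

*Subject to:*

1. $0\le f(u,v)\le c_{uv}$ for $(u,v)\in E$,
2. $\mathrm{in}_f(u)\le c_u^{in}$ for $u\notin S$,
3. $\mathrm{out}_f(u)\le c_u^{out}$ for $u\in V$,
4. $0\le \mathrm{in}_f(u)-\mathrm{out}_f(u)\le w_u-\alpha_u\mathrm{in}_f(u)-\beta_u\mathrm{out}_f(u)$ for $u\notin S$.

A feasible $f$ is an *allocation*, and OPT is the optimal value. Put

$$a_u=\frac{w_u}{1+\alpha_u},\qquad \theta_u=\frac{\alpha_u+\beta_u}{1+\alpha_u},\qquad \gamma_u=1-\theta_u .$$

We call $\theta_u$ the *relative overlap cost*. Condition 4 becomes

$$\mathrm{out}_f(u)\le \mathrm{in}_f(u)\le a_u+\gamma_u\,\mathrm{out}_f(u).\tag{1}$$

If $\beta_u>1$, then (1) gives $\mathrm{in}_f(u)\le a_u$, so $u$ could compute everything it receives. Stopping each task at the first such node preserves feasibility and value. We may therefore delete the outgoing links of $u$ and set $\beta_u=1$. From now on, $0\le\gamma_u\le1$.

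Control proceeds in synchronous rounds, counted from a common start. In each round, a node may send a message to each neighbor, in either direction along a link. It observes only its own parameters and those of its links, and it sets the rates of its outgoing links.

A root whose interface is not a bottleneck, and which relays no control messages, is the same as a separate root for each of its links. This is how we model a root that only serves tasks.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

## 4 LOSSY FLOW REPRESENTATION

We first remove the left inequality of (1). Let $b_u=\min(c_u^{out},a_u/\theta_u)$, with $b_u=c_u^{out}$ if $u\in S$ or $\theta_u=0$.

**Relaxed Overlap Problem.**

*Maximize:* $\mathrm{val}(f)$

*Subject to:*

1. $0\le f(u,v)\le c_{uv}$ for $(u,v)\in E$,
2. $\mathrm{in}_f(u)\le c_u^{in}$ for $u\notin S$,
3. $\mathrm{out}_f(u)\le b_u$ for $u\in V$,
4. $\mathrm{in}_f(u)-\gamma_u\mathrm{out}_f(u)\le a_u$ for $u\notin S$.

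Its feasible solutions are *relaxed allocations*. Condition numbers below refer to this problem.

**Theorem 1.** *Every allocation is a relaxed allocation. Every relaxed allocation $f$ contains an allocation $f'\le f$ of the same value.*

**Proof.** Inequality (1) implies $\theta_u\mathrm{out}_f(u)\le a_u$, which proves the first statement.

For the second, cancel all directed cycles of $f$. This does not increase the left side of any condition. Then visit the nonroot nodes in topological order. Whenever outflow exceeds inflow, lower the outgoing rates until the two are equal. At such a node,

$$\mathrm{in}-\gamma_u\mathrm{out}=\theta_u\mathrm{out}\le a_u,$$

and the conditions at its successors only become easier to satisfy. □

Condition 4 is best read against the direction of the tasks. Node $u$ requests $a_u$ tasks for itself, and passes upstream a fraction $\gamma_u$ of the requests it accepts. Requests therefore form a flow with losses.

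**Lossy Flow Problem.** A directed graph has a sink $t$ with no outgoing arcs. Every other node $v$ has supply $a_v\ge0$. Arc $e$ accepts an amount $x_e\in[0,c_e]$ and delivers $\gamma_ex_e$, where $0\le\gamma_e\le1$. Each node sends at most its supply plus its arrivals. Maximize the arrivals at $t$.

**Theorem 2.** *(a) The Overlap Problem reduces to a Lossy Flow Problem of linear size, and is solvable in strongly polynomial time. (b) Every Lossy Flow instance can be transformed in linear time into a single-root system whose optimum is larger by an explicit constant.*

**Proof.** (a) Split each nonroot $u$ into $u_1,u_2,u_3$, with supply $a_u$ at $u_1$. Add the following arcs:

- $(u_3,u_1)$, with capacity $b_u$ and gain $\gamma_u$;
- $(u_1,u_2)$, with capacity $c_u^{in}$ and gain 1;
- $(s_3,t)$, with capacity $b_s$ and gain 1, for each root $s$;
- $(v_2,u_3)$, with capacity $c_{uv}$ and gain 1, for each link $(u,v)$.

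A relaxed allocation gives a lossy flow of equal value. Conversely, given a lossy flow, lower the arcs entering each $u_3$ until nothing is discarded there. The amounts on the arcs $(v_2,u_3)$ then form a relaxed allocation of equal value. Now apply [19] and the construction in Theorem 1.

(b) Make each node $v$ a computer with $w_v=a_v$ and $\alpha_v=\beta_v=0$, taking $w_t=0$. Add a root with a link to $t$. For each arc $e=(u,v)$, add a computer $e$ with links $v\to e\to u$ and

$$\alpha_e=0,\qquad \beta_e=1-\gamma_e,\qquad w_e=(1-\gamma_e)c_e,\qquad c_e^{out}=c_e.$$

Join the root to $e$ by a link of bandwidth $w_e$. Make all other capacities large enough not to bind.

Let $\Lambda$ be the optimum of the lossy instance. We claim that $\mathrm{OPT}=\Lambda+\sum_ew_e$. Given a lossy flow $x$, put $x_e$ on $e\to u$, put $\gamma_ex_e$ on $v\to e$, and put $w_e$ on the root link of $e$. Feed $t$ at the value of $x$. This proves "≥".

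Conversely, take a relaxed allocation. Let $x_e$ be its rate on $e\to u$, and let $w_e-\delta_e$ be its rate on the root link of $e$. The rate on $v\to e$ is at most $\gamma_ex_e+\delta_e$. Hence $x$ is a lossy flow once an extra supply $\delta_e$ is placed at the head of each arc $e$, counting extra supply at $t$ as arrivals. No gain exceeds 1, so by path decomposition this supply raises the optimum by at most $\sum_e\delta_e$. The value of the allocation is thus at most $\sum_e(w_e-\delta_e)+\Lambda+\sum_e\delta_e$. □

## 5 DECENTRALIZED ADAPTIVE ALGORITHM

A relaxed allocation $f$ can be used directly. A node receiving tasks at a rate $\rho\le\mathrm{in}_f(u)$ forwards them at rate $\min(\rho,\mathrm{out}_f(u))$, within the link rates $f$, and computes the rest. Conditions 3 and 4 guarantee (1) for every such $\rho$. Hence the roots can send at total rate $\mathrm{val}(f)$ without overloading any node.

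Accordingly, an algorithm *adapts within $\tau$ rounds at accuracy $\varepsilon$* if, from $\tau$ rounds after the last parameter change onward, its rates form a relaxed allocation of value at least $(1-\varepsilon)\mathrm{OPT}$.

In this section, $0<\varepsilon<1$, every nonroot node has $\theta_u\ge\theta>0$, and every node has at most $\Delta\ge2$ links. Put

$$H=\left\lceil\frac{\ln(4/\varepsilon)}{\theta}\right\rceil,\qquad \kappa=\frac{\varepsilon}{4H},\qquad T=\left\lceil\frac{120\ln(1+\Delta)+10}{\kappa}\right\rceil .$$

### 5.1 Two Consequences of the Overlap Cost

A node that forwards less has more time to compute. The first consequence is that long routes are nearly worthless. Define

$$\hat c_{uv}=\min(c_{uv},\,b_u,\,c_v^{in},\,a_v/\theta_v).$$

By (1), every allocation is at most $\hat c$.

**Lemma 1.** *There is a relaxed allocation $x^*\le\hat c$ with $\mathrm{val}(x^*)=(1-\varepsilon/4)\mathrm{OPT}$ and $\|x^*\|\le H\cdot\mathrm{OPT}$. It uses only nodes within $H$ hops of a root.*

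**Proof.** Take an acyclic optimal allocation and decompose it into paths from the roots, of total weight OPT. On link $j=0,1,\dots$ of each path, multiply the weight of that path by

$$\lambda_j=\max\{0,\,1-(\varepsilon/4)e^{\theta j}\}.$$

Since $\lambda_j=0$ for $j\ge H$, only Condition 4 needs checking.

Per unit weight, a path ending at $u$ contributed 1 to the left side of that condition, and now contributes at most 1. A path passing through $u$ contributed $1-\gamma_u$, and now contributes

$$\lambda_j-\gamma_u\lambda_{j+1}=(1-\gamma_u)-(1-\lambda_j)+\gamma_u(1-\lambda_{j+1}).$$

This is at most $1-\gamma_u$, because $1-\lambda_{j+1}\le e^\theta(1-\lambda_j)$ and $\gamma_ue^\theta\le1$. □

The second consequence is that a node's processing power sets the scale of its traffic. Discard links with $\hat c_e=0$. Write Conditions 2–4 as $Ax\le d$, omitting empty rows, and write $\mathrm{val}(x)=r\cdot x$. The entries of $A$ lie in $[-1,1]$.

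Let $M$ be the 0/1 matrix marking the nonzero entries of $A$. It has at most four ones per column and at most $\Delta$ per row. If $M_{ie}=1$, the definitions of $\hat c$ and $b$ give $\hat c_e\le d_i/\theta$. Thus, with $\sigma=\hat c/\Delta$,

$$M\sigma\le d/\theta.\tag{2}$$

This inequality lets the algorithm start from zero without any global estimate of the capacities.

### 5.2 The Algorithm

The algorithm repeats the epoch below. Each node keeps a backlog $Q_i$ and a price $y_i$ for each of its at most three rows. Squares, products, and quotients of vectors are coordinatewise, and "clip" denotes projection onto an interval.

1. *Initialization.* Read the current parameters and exchange them with the neighbors. Set $x^0=0$, $Q^0=0$, and $y^{-1}=0$.

2. *Pricing.* Write $z^t=x^t+\sigma$, $m^t=Mz^t$, and $g^t=Ax^t-d$. For $t=0,\dots,T-1$, compute

$$\begin{aligned}
y^t&=\mathrm{clip}_{[0,1]}\big((Q^t+g^t)/m^t\big),\\
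q^t&=\big((y^t)^2-(y^{t-1})^2\big)/2,\\
\ell^t&=\kappa\mathbf 1-r+A^{\mathsf T}y^t+M^{\mathsf T}q^t,\\
x^{t+1}&=\mathrm{clip}_{[0,\hat c]}\big(z^t\exp(-\ell^t/120)-\sigma\big),\\
Q^{t+1}&=Q^t+g^{t+1}.
\end{aligned}$$

3. *Scaling.* Let $\bar x=\frac1T\sum_{t=1}^Tx^t$ and $\tilde x=\bar x/(1+\varepsilon/4)$. Starting from $\tilde x$, each node violating Condition 3 scales its outgoing rates down to equality. Then each node violating Condition 2 does the same with its incoming rates. Call the result $p$.

4. *Confirmation.* Starting from $f^0=0$, compute $f^{j+1}=P(f^j)$ for $j<T$, where

$$P(f)(u,v)=p(u,v)\min\left\{1,\frac{a_v+\gamma_v\mathrm{out}_f(v)}{\mathrm{in}_p(v)}\right\}.$$

   The value is 0 if $\mathrm{in}_p(v)=0$. Use the rates $f^T$ until the next epoch ends.

Each iteration of Step 2 or Step 4 takes one exchange between neighbors. An epoch therefore has $2T+O(1)$ rounds. Nodes start the next epoch by counting rounds, so no change has to be announced.

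**Theorem 3.** *Suppose that the nodes know $\varepsilon$, $\theta$, and $\Delta$ as above. The algorithm adapts within*

$$O\!\left(\frac{\log\Delta\cdot\log(2/\varepsilon)}{\varepsilon\theta}\right)$$

*rounds at accuracy $\varepsilon$. It stores $O(1)$ reals per link and sends $O(1)$ reals per link in each round.*

Appendix A contains the proof.

## 6 LOWER BOUNDS ON THE ADAPTATION TIME

In the systems of this section, each root has one link. Equivalently, there is one root, and it relays no control messages. The bounds allow unlimited messages and complete knowledge of the system before the change. They also hold for randomized algorithms with guarantees in expectation, since the expectation of a relaxed allocation is a relaxed allocation.

**Theorem 4.** *Let $0<\theta\le1/2$ and $0<\varepsilon\le1/40$. On systems with $\Delta=3$ and all $\theta_u=\theta$, adapting at accuracy $\varepsilon$ requires at least $1/(160\varepsilon\theta)$ rounds. If $\theta=0$, it requires $\Omega(|V|)$ rounds.*

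**Proof.** Give every nonroot node $\alpha=0$ and $\beta=\theta$. Put

$$\gamma=1-\theta,\qquad h=\lfloor1/\theta\rfloor-1,\qquad \rho=\gamma^h,\qquad m=\lfloor1/(40\varepsilon)\rfloor.$$

There are workers $v_0,\dots,v_{2m}$ with $w=1$. There are gateways $u_1,\dots,u_{2m}$ with $w=2\theta$ and $c^{out}=2-\rho$, each fed by a root. Gateway $u_i$ is joined to each of $v_{i-1}$ and $v_i$ by a directed chain of $h$ relays with $w=\theta$. All other capacities equal 2.

At a relay, Condition 4 reads $1-\mathrm{in}\ge\gamma(1-\mathrm{out})$. A chain whose last link has rate $z\in[0,1]$ can therefore accept up to $1-\rho+\rho z$. A gateway whose chains end with rates $z,z'$ accepts at most

$$2\theta+2\gamma(1-\rho)+\gamma\rho\min(1,z+z'),$$

and this is attainable when $z+z'=1$.

Consider two changes: the power of $v_0$ drops to 0, or that of $v_{2m}$ does. In both cases each gateway can be given a worker of its own, so all gateways attain their maximum. Also, $\mathrm{OPT}\le4m$.

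Let $z$ be the rate on the last link from $u_m$ to $v_m$. The tail of this link is at distance at least $2m(h+1)-1$ from both changes. Before that many rounds have passed, $z$ is the same in the two cases.

In the first case, the chains of $u_1,\dots,u_m$ end with total rate at most $m-1+z$, so the loss is at least $\gamma\rho(1-z)$. In the second, the remaining chains end with total rate at most $m-z$, so the loss is at least $\gamma\rho z$. Since $\gamma\rho\ge(1-\theta)^{1/\theta}\ge1/4$, one loss is at least $1/8>\varepsilon\,\mathrm{OPT}$. Finally, $2m(h+1)-1\ge1/(160\varepsilon\theta)$.

For $\theta=0$, use the same argument with $m=1$ and arbitrary $h$. □

The next theorem shows that the dependence on the degree multiplies the factor $1/\theta$.

**Theorem 5.** *Let $0<\theta\le1/16$ and $\Delta\ge\theta^{-15}$. On systems with at most $\Delta$ links per node and all $\theta_u=\theta$, adapting at accuracy $1/10$ requires*

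$$\Omega\!\left(\frac{\log\Delta}{\theta\,\log\big((\log\Delta)/\theta\big)}\right)$$

*rounds.*

Appendix B contains the proof.

## 7 DISCUSSION

The overlap cost has two opposite effects. It turns the exact problem from ordinary maximum flow into maximum flow with losses. It also makes near-optimal adaptation local. For bounded degree and fixed small ε, the adaptation time without a coordinating root is Θ(1/θ).

The results also measure what notifying the root is worth. A single root that exchanges unbounded messages can collect its $H$-neighborhood, solve the problem there, and return the rates. By Lemma 1, it adapts in O(log(2/ε)/θ) rounds. On bounded-degree systems, doing without such a coordinator thus costs a factor 1/ε, up to logarithms in 1/ε.

Two gaps remain. We do not know whether the factor log(2/ε) in Theorem 3 is needed. Theorems 4 and 5 use different systems, so they do not show that the full product (log Δ)/(εθ) is needed. We have also not analyzed finite-precision arithmetic or the buffering of discrete tasks.

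## APPENDIX A

We prove Theorem 3. Lemma 2 analyzes Step 2 of the algorithm, and Lemma 3 analyzes Steps 3 and 4.

**Lemma 2.** *If $0\le x^*\le\hat c$ and $Ax^*\le d$, then*

$$r\cdot\bar x-\kappa\|\bar x\|-\big\|(A\bar x-d-2M\sigma/T)^+\big\|\ \ge\ r\cdot x^*-2\kappa\|x^*\|.$$

**Proof.** Put $z^*=x^*+\sigma$, $m^*=Mz^*$, and $\hat y=y^{T-1}$. Define

$$K(z',z)=\sum_e\Big(z'_e\ln\frac{z'_e}{z_e}-z'_e+z_e\Big),$$

$$\chi_t=\sum_e\frac{(z^t_e-z^{t-1}_e)^2}{z_e^{t-1}},\qquad \nu^t=M|z^t-z^{t-1}|.$$

Every coordinate of $\ell^t$ has absolute value at most 8. Hence consecutive values of each $z_e$, and of each $m_i$, are within a factor 2. Taylor's theorem and the Cauchy–Schwarz inequality give, respectively,

$$K(z^t,z^{t-1})\ge\chi_t/4,\qquad \sum_i(\nu_i^t)^2/m_i^{t-1}\le4\chi_t.\tag{3}$$

Both $|g^t-g^{t-1}|$ and $|m^t-m^{t-1}|$ are at most $\nu^t$. Since $d\ge0$, we have $y^0=q^0=0$.

*The rates.* The vector $x^{t+1}$ minimizes $\ell^t\cdot x+120K(x+\sigma,z^t)$ over $0\le x\le\hat c$. Its optimality condition gives

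$$\ell^t\cdot(x^{t+1}-x^*)\le120\big[K(z^*,z^t)-K(z^*,z^{t+1})-K(z^{t+1},z^t)\big].$$

Put

$$J=\sum_{t=0}^{T-1}\big(y^t\cdot g^{t+1}+q^t\cdot m^{t+1}\big).$$

Sum the preceding inequality over $t$, using $Ax^*\le d$, $\sum_tq^t=\hat y^2/2$, and (3):

$$T(\kappa\mathbf 1-r)\cdot(\bar x-x^*)+J-\frac{m^*\cdot\hat y^2}{2}\le120K(z^*,\sigma)-120K(z^*,z^T)-30\sum_{t=1}^T\chi_t.\tag{4}$$

*The prices.* The vector $y^t$ maximizes $y\cdot(Q^t+g^t)-m^t\cdot y^2/2$ over the unit cube. Use its optimality condition together with $Q^{t+1}=Q^t+g^t+(g^{t+1}-g^t)$. For every $y$ in the cube, this gives

$$(y-y^t)\cdot Q^{t+1}\le\frac{m^t\cdot(y^2-(y^t)^2)}2-\frac{m^t\cdot(y-y^t)^2}2+|y-y^t|\cdot\nu^{t+1}.\tag{5}$$

For $t\le T-2$, take $y=y^{t+1}$. The first term on the right is then $m^t\cdot q^{t+1}$. Since $|q^{t+1}|\le|y^{t+1}-y^t|$, replacing $m^t$ by $m^{t+2}$ in that term costs at most $|y^{t+1}-y^t|\cdot(\nu^{t+1}+\nu^{t+2})$. Completing the square yields

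$$\begin{aligned}
(y^{t+1}-y^t)\cdot Q^{t+1}&\le q^{t+1}\cdot m^{t+2}+\sum_i\frac{(2\nu_i^{t+1}+\nu_i^{t+2})^2}{2m_i^t}\\
&\le q^{t+1}\cdot m^{t+2}+10\chi_{t+1}+20\chi_{t+2}.
\end{aligned}$$

The last line uses $(2a+b)^2\le5(a^2+b^2)$, $m^{t+1}\le2m^t$, and (3).

For $t=T-1$ and arbitrary $y$, completing the square in (5) gives

$$(y-\hat y)\cdot Q^T\le m^{T-1}\cdot(y^2-\hat y^2)/2+2\chi_T.$$

By summation by parts,

$$\hat y\cdot Q^T=\sum_{t=0}^{T-1}y^t\cdot g^{t+1}+\sum_{t=0}^{T-2}(y^{t+1}-y^t)\cdot Q^{t+1}.$$

Therefore

$$y\cdot Q^T\le J+\frac{m^{T-1}\cdot(y^2-\hat y^2)}2+30\sum_{t=1}^T\chi_t.\tag{6}$$

*Combination.* Adding (4) and (6) gives

$$T(\kappa\mathbf 1-r)\cdot(\bar x-x^*)+y\cdot Q^T\le120K(z^*,\sigma)-120K(z^*,z^T)+\frac{(m^*-m^{T-1})\cdot\hat y^2}2+\frac{m^{T-1}\cdot y^2}2.$$

We bound three terms on the right.

- Since $\sigma_e\ln(1+x_e^*/\sigma_e)\le x_e^*$ and $x^*\le\Delta\sigma$, we have $K(z^*,\sigma)\le\|x^*\|\ln(1+\Delta)$.
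- Since $m^*-m^{T-1}\le Mx^*$, the third term is at most $2\|x^*\|$.
- The inequality $\ln s\le s/2-1+\ln2$ shows that summand $e$ of $K(z^*,z^T)$ is at least $z_e^T/2-z_e^*$. Every summand is nonnegative, so
$$m^{T-1}\cdot y^2/2\le m^T\cdot y\le2y\cdot M\sigma+8\|x^*\|+8K(z^*,z^T).$$

It follows that

$$T(\kappa\mathbf 1-r)\cdot(\bar x-x^*)+y\cdot(Q^T-2M\sigma)\le\big(120\ln(1+\Delta)+10\big)\|x^*\|\le\kappa T\|x^*\|.$$

Now $Q^T=T(A\bar x-d)$. Let $y$ indicate the positive coordinates of $Q^T-2M\sigma$, and divide by $T$. □

Define the penalized value $F(x)=\mathrm{val}(x)-\|(Ax-d)^+\|$.

**Lemma 3.** *The output $f^T$ is a relaxed allocation, and $\mathrm{val}(f^T)\ge F(\tilde x)-\|\tilde x\|/T$.*

**Proof.** Consider removing an amount $\delta$ from link $(u,v)$. If $u$ is a root, the value falls by $\delta$. Otherwise the left side of Condition 4 at $u$ rises by at most $\delta$. No other left side rises. In Step 3, each removal also lowers a violation by $\delta$. Hence $F(p)\ge F(\tilde x)$. Moreover, $p\le\tilde x$, and $p$ satisfies Conditions 1–3.

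The map $P$ is monotone. Thus $f^j$ increases, the sequence $p^j=P^j(p)$ decreases, and $f^j\le p^j\le p$. We have

$$\mathrm{in}_{f^T}(v)\le a_v+\gamma_v\mathrm{out}_{f^{T-1}}(v)\le a_v+\gamma_v\mathrm{out}_{f^T}(v),$$

so $f^T$ is a relaxed allocation.

Because $p^{j+1}\le p^j\le p$,

$$\mathrm{in}_{p^{j+1}}(v)=\min\{\mathrm{in}_{p^j}(v),\ a_v+\gamma_v\mathrm{out}_{p^j}(v)\}.$$

Hence $\|p^j-p^{j+1}\|$ equals the total violation of $p^j$. The total violation of $p^{j+1}$ is at most the part of this decrease that lies on links leaving nonroot nodes. The other part is the decrease in value. So $F(p^{j+1})\ge F(p^j)$, and $\mathrm{val}(p^T)\ge F(\tilde x)$.

Finally, the gaps $\rho_j=\mathrm{val}(p^j)-\mathrm{val}(f^j)$ are nonincreasing. Since every $\gamma_v\le1$, the definition of $P$ gives

$$\|p^{j+1}-f^{j+1}\|\le\|p^j-f^j\|-\rho_j.$$

Summing over $j<T$ yields $T\rho_T\le\|p\|\le\|\tilde x\|$. □

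**Proof of Theorem 3.** Consider an epoch that starts after the last change. Since $T\ge8/(\varepsilon\theta)$, inequality (2) gives $2M\sigma/T\le(\varepsilon/4)d$. Also, $1/T\le\kappa$. Lemmas 3, 2, and 1 now yield

$$\mathrm{val}(f^T)\ge F(\tilde x)-\kappa\|\tilde x\|\ge\frac{r\cdot x^*-2\kappa\|x^*\|}{1+\varepsilon/4}\ge\frac{1-3\varepsilon/4}{1+\varepsilon/4}\,\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.$$

The first such epoch ends within $4T+O(1)$ rounds of the change. □

## APPENDIX B

We prove Theorem 5. We build a regular multigraph through which information about a marked set spreads slowly, and then turn it into a system.

Multigraphs here are undirected, and a loop contributes 1 to the degree. Let $R$ be a set of marked vertices. A sequence $\Pi_0,\Pi_1,\dots$ of vertex partitions is *admissible* if:

- $\Pi_0$ consists of $R$ and its complement; and
- any two vertices in one class of $\Pi_{t+1}$ lie in one class of $\Pi_t$, and have equally many edges into each class of $\Pi_t$.

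**Lemma 4.** *Let $k,L\ge1$ be integers, $n=32kL$, and $N=5Ln$. There is a $D$-regular multigraph $\Gamma$, with at most $N$ vertices and $D\le N^{2k+3}$, that has the following properties.*

1. *Its vertices consist of sets $R_0,\dots,R_L$ and $W_0$ of size $n$, sets $W_1,\dots,W_L$ of size $n-k$, and $L(2k+1)$ auxiliary vertices.*
2. *Consecutive sets in the list $W_0,R_0,W_1,R_1,\dots,W_L,R_L$ are completely joined. The join of $W_0$ and $R_0$ has multiplicity $\lambda=N^{2k+2}$. Each of $W_0$ and $R_0$ is complete, with single edges and single loops. Every other edge has an auxiliary endpoint.*
3. *With $R_L$ marked, there is an admissible sequence in which $R_0\cup W_0$ lies in one class of $\Pi_\tau$, where $\tau=L(2k+2)-1$.*

**Proof.** Start with the graph $\Gamma_0$ on $R_0\cup W_0$ described in Property 2. It is regular of degree $n(\lambda+1)$. Suppose that $\Gamma_{i-1}$ is regular of degree $D'\ge\lambda$, with $n$ dividing $D'$. We construct $\Gamma_i$.

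*Balancing.* Form two families, initially $\mathcal W=W_i$ and $\mathcal Y=V(\Gamma_{i-1})$. Join each vertex of $W_i$ to each vertex of $R_{i-1}$ by $n$ edges. The *cross degree* of a vertex is its number of edges to the other family. Put

$$Z_0=R_{i-1},\qquad \delta_{-1}=0,\qquad \delta_0=n^2,\qquad \delta_1=n(n-k).$$

The following invariant holds before step $j=1,\dots,2k$. In the family containing $Z_{j-1}$, the vertices of $Z_{j-1}$ have cross degree $\delta_j$ and the others have cross degree $\delta_{j-2}$. In the opposite family, all cross degrees are $\delta_{j-1}$.

In step $j$, add a vertex $z_j$ to the opposite family. Join it by $\delta_j-\delta_{j-2}$ edges to each vertex of the first family outside $Z_{j-1}$. Let $\delta_{j+1}$ be its cross degree, and put $Z_j=\{z_j\}$. This preserves the invariant.

Each $z_j$ is joined to between $n-k\ge8$ and $N$ vertices. Starting from $\delta_0\le2\delta_1$, induction gives

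$$\delta_{j-2}\le\delta_j/2,\qquad 4\delta_j\le\delta_{j+1}\le N\delta_j\qquad(j\ge1).$$

So all multiplicities are positive and $\delta_j\le N^{j+1}$ for $j\ge1$. Every $\delta_j$ is divisible by $n$. At the end, $\mathcal W$ has $n$ vertices, all of cross degree $\delta_{2k}$. Every vertex of $\mathcal Y$ except $z_{2k}$ has cross degree $\delta_{2k-1}$.

*Restoring regularity.* The old vertices now have degree $D''=D'+\delta_{2k-1}$. Add $R_i$ and one more auxiliary vertex $z_*$. Join each vertex of $R_i$ to each vertex of $\mathcal W$ by $(D''-\delta_{2k})/n$ edges, and to $z_*$ by $\delta_{2k}$ edges. The vertices $z_*,z_2,z_4,\dots,z_{2k}$ have degree at most $\lambda$; complete their degrees to $D''$ with loops.

The result $\Gamma_i$ is $D''$-regular. The graph $\Gamma=\Gamma_L$ has $2n+L(2n+k+1)\le N$ vertices and degree at most $(2n+L)\lambda\le N^{2k+3}$. Properties 1 and 2 hold by construction.

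*The partitions.* Mark $R_i$ and take $\Pi_1=\{R_i,\{z_*\},\mathcal W,\mathcal Y\}$. Within each class, the number of edges to $R_i$ is constant. By regularity, so is the number of edges to its complement.

In the next $2k$ steps, split off the singletons $z_{2k},z_{2k-1},\dots,z_1$. Consider two vertices left in the same family after $z_j$ is split off. They have the same cross degree, and equally many edges to $R_i$ and to $z_*$. They also have equally many edges to each $z_l$ with $l>j$, because both were present when $z_l$ was added and neither is $z_{l-1}$. By subtraction and regularity, they have equally many edges into each class of the preceding partition.

At time $2k+2$, split $V(\Gamma_{i-1})$ into $R_{i-1}$ and its complement. From then on, follow the admissible sequence of $\Gamma_{i-1}$ with $R_{i-1}$ marked. This is allowed because the new edges at an old vertex depend only on whether it belongs to $R_{i-1}$. The sets $R_i$ and $W_i$ can remain classes, since the vertices in each have identical adjacencies.

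Each stage thus delays the separation of $R_0$ from $W_0$ by $2k+2$ steps. This proves Property 3. □

For a $D$-regular bipartite multigraph $B$, define a system $\Sigma(B)$. Each vertex is a computer with

$$\alpha=0,\qquad \beta=w=\theta,\qquad c^{in}=c^{out}=1.$$

It is fed by its own root, of output limit 1, over a link of bandwidth $\theta$. Each edge of $B$ becomes two opposite links of bandwidth 1. A set of marked vertices defines a *change*: the root link of each marked left vertex rises to bandwidth 1, and the power of each marked right vertex rises to 1.

Let $B$ be the bipartite double cover of $\Gamma$, with both copies of $R_L$ marked. Lift the partitions to each side. The next lemma shows that identifiers and prior knowledge cannot help an algorithm distinguish links within a class.

**Lemma 5.** *Suppose that an algorithm adapts within $\tau$ rounds at accuracy $\varepsilon$ on every $\Sigma(\hat B)$ with $\hat B$ simple and $D$-regular. Then the changed system $\Sigma(B)$ has a relaxed allocation of value at least $(1-\varepsilon)\mathrm{OPT}$ in which the rate of a nonroot link depends only on its direction and on the $\Pi_\tau$-classes of its ends.*

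**Proof.** *A covering graph.* Properly color the edges of the infinite $D$-regular tree with $D$ colors. Fix a vertex $o$, and let $o_c$ be its neighbor along color $c$. A *frame* is a homomorphism into $B$ from the radius-$\tau$ ball around $o$ that is injective on the edges at each vertex. Let $X$ and $Y$ be the sets of frames sending $o$ to the left and right sides.

Let $\rho_c$ be the color-preserving automorphism exchanging $o$ and $o_c$. Let $U_c$ be the intersection of their radius-$\tau$ balls. Since $B$ is regular, every locally injective homomorphism of $U_c$ into $B$ extends to the same number of frames. Hence there is a bijection $\pi_c:X\to Y$ with

$$\pi_c(\varphi)=\varphi\circ\rho_c\quad\text{on }U_c.\tag{7}$$

Let $I=\{1,\dots,|X|\}$. The left vertices of $\hat B$ are the bijections $p:I\to X$, and the right vertices are the bijections $I\to Y$. An edge of color $c$ joins $p$ to $\pi_c\circ p$. This graph is $D$-regular. It is simple because, for $c\ne c'$, some frame sends $o_c$ and $o_{c'}$ to different vertices, so $\pi_c\ne\pi_{c'}$.

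For $i\in I$, let $\omega_i$ send each vertex $p$ to $p(i)(o)$, and its edge of color $c$ to $p(i)(oo_c)$. By (7), this is a covering map from $\hat B$ onto $B$. Its fibers have equal size, because every vertex of $B$ is the center of equally many frames. Let change $i$ mark the preimages under $\omega_i$ of the marked vertices of $B$.

*Averaging.* Run the algorithm for $\tau$ rounds after each change, from the same earlier state. For each link $e$ of $\Sigma(B)$, let $f(e)$ be the average rate over all $i$ and all links that $\omega_i$ sends to $e$.

The conditions are linear, so $f$ is a relaxed allocation of the changed $\Sigma(B)$. An optimal solution of that system lifts along every $\omega_i$. Hence $\mathrm{val}(f)\ge(1-\varepsilon)\mathrm{OPT}$.

*Symmetry.* By (7) and induction on length, a walk from $p$ of length at most $\tau$ is mapped by $\omega_i$ exactly as the equally colored walk from $o$ is mapped by $p(i)$. Thus the rate chosen by $p$ on color $c$ depends only on $p$, $c$, and the marks that $p(i)$ induces on the ball.

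For each $p$, the frame $p(i)$ ranges once over all frames of its side. For $e=(u,v)$, it therefore suffices to consider a uniform frame with $\varphi(o)=u$ that sends $oo_c$ to $e$. We must show that the law of its marks depends only on $c$ and on the classes of $u$ and $v$.

Such a frame is generated outward by assigning the remaining edges at each vertex in a uniformly random order. Consider a tree vertex at depth $\tau-t\ge1$. We claim that the law of the marks on its subtree depends only on the $\Pi_t$-classes of its image and its parent's image. This is clear for $t=0$. For $t>0$, admissibility determines the multiset of $\Pi_{t-1}$-classes of its children's images, and induction applies. The same argument at $o$, with the image of one edge fixed, finishes the proof. □

**Proof of Theorem 5.** Put $\gamma=1-\theta$ and $L=\lfloor1/(8\theta)\rfloor-1$, so that $L\ge1/(24\theta)$. Let $k$ be the largest integer with

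$$(3k/\theta^2)^{2k+4}\le\Delta.$$

The hypotheses give $k\ge1$, and maximality gives $k=\Omega\big(\log\Delta/\log((\log\Delta)/\theta)\big)$. Since $N=160kL^2\le3k/\theta^2$, every node has at most $2D+1\le N^{2k+4}\le\Delta$ links.

Let $C=\theta|V(B)|$. Then $C\le2N\theta\le5n/4$. We compare two values in the changed system $\Sigma(B)$.

*The optimum.* By Property 2, there are $n-k$ vertex-disjoint paths through copies of

$$R_L,W_L,\dots,R_0,W_0,W_0,R_0,\dots,W_L,R_L.$$

Each starts on the left, ends on the right, and has $h=4L+4$ vertices. Feed every vertex of $B$ at rate $\theta$ from its root. Give vertex $j$ of each path an additional $\gamma^{h+1-j}$, from its root if $j=1$ and from its predecessor otherwise.

This is a relaxed allocation. Condition 4 holds with equality along each path, and the last vertex receives $\theta+\gamma=1$. Since $\gamma^h\ge1-h\theta\ge1/2$,

$$\mathrm{OPT}\ge C+(n-k)/2\ge C+31n/64.$$

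*An allocation as in Lemma 5.* Let $U$ consist of the left copies of all $R_i$ and the right copies of all $W_i$. Every vertex of $U$ has $a=\theta$, and every root link outside $U$ has bandwidth $\theta$. Summing Condition 4 over $U$ shows that the value is at most $C$ plus the total rate leaving $U$.

There are two kinds of links leaving $U$.

- Links to auxiliary vertices. There are at most $6kL$ such vertices in $B$, and each receives at most 1.
- The $2n^2$ links that come from edges inside $R_0$ or inside $W_0$. By Property 3, all links of one direction between copies of $R_0\cup W_0$ have the same rate. Each of these vertices has $n(\lambda+1)$ such outgoing links, so that rate is at most $1/(n(\lambda+1))$. The $2n^2$ links therefore carry at most 1 in total.

The value is at most $C+6kL+1\le C+14n/64$. Since $C\le80n/64$, its ratio to OPT is at most $94/111<9/10$.

By Lemma 5, no algorithm adapts at accuracy $1/10$ within $\tau=L(2k+2)-1$ rounds. The estimates of $L$ and $k$ give the stated bound. □
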